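# A Direct Proof of the Error Bound for 2SLS with Learned Spectral Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Meunier, Moulin, Wornbard, Kostic and Gretton bounded the error of two-stage least squares (2SLS) when the features approximate the leading singular spaces of the conditional expectation operator. Their argument combines a general theorem on sieve estimators with the perturbation theorems of Weyl and Wedin. We give a short proof that invokes none of these results. The estimator solves a square linear system, and one triangle inequality bounds the least singular value of its population matrix. A covariance estimate, which we also prove, and Chebyshev's inequality finish the argument. The resulting bound has explicit finite-sample constants. It also allows the feature-learning error to be a fixed fraction of the $d$-th singular value $\sigma_d$, whereas the original theorem requires it to be $o(\sigma_d^2)$.

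## 1 Introduction

In nonparametric instrumental variable (NPIV) regression [9], an outcome $Y$, a treatment $X$ and an instrument $Z$ satisfy
$$
Y=h_0(X)+U,\qquad \mathbb E[U\mid Z]=0, \tag{1}
$$
and the aim is to estimate $h_0\in L_2(X)$. The noise may be correlated with the treatment, as when a demand shock moves both prices and sales. Information about $h_0$ therefore comes through the operator $\mathcal Th=\mathbb E[h(X)\mid Z]$, whose inverse is usually unbounded.

The method of Sun et al. [11] learns $d$ features of $X$ and $d$ features of $Z$ by fitting a rank-$d$ approximation of $\mathcal T$, and then runs 2SLS on them. The main theorem of Meunier et al. [7, Theorem 3] bounds its error by three terms: the part of $h_0$ outside the leading singular space, the error in the features, and the sampling error. This note asks how little is needed to prove that theorem.

The idea is as follows. Suppose both learned spaces lie within an angle $\alpha$ of the leading singular spaces. Compress $\mathcal T$ to the learned spaces. The leading part of $\mathcal T$ loses at most a factor $\cos\alpha$ on each side, while the tail is damped by a factor $\sin\alpha$ on each side. The least singular value of the compression is thus at least
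$$
\sigma_d\cos^2\alpha-\sigma_d\sin^2\alpha .
$$
This compression is the population matrix of the system that 2SLS solves.

**Overview of contributions.**

- We prove both parts of [7, Theorem 3] from the singular value decomposition (SVD) and elementary inequalities. No sieve, perturbation or matrix concentration theorem is assumed.
- The same argument gives a finite-sample bound and removes the $o(\sigma_d^2)$ condition on the feature-learning error.

**Related work.** The proof in [7] rests on the sieve theory of Blundell, Chen and Kristensen [2] and Chen and Christensen [3]. The closest later work we know is by Meunier et al. [8]. It already uses the square form of 2SLS and the least singular value of the compressed operator. Its Theorem 5.1 is a finite-sample bound with better dependence on the confidence level than ours. However, it assumes sub-Gaussian noise and approximation error, and its sample size condition has a squared logarithm, so it does not contain [7, Theorem 3]. That paper also refers to an appendix estimate of the least singular value. We have not compared that estimate with ours, and we claim no priority for weakening the condition on the features.

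Our tools have well-known origins. Combining stability with a best approximation is Babuška's argument for Petrov–Galerkin methods [1]. Lemma 1 is an elementary case of the $\sin\Theta$ theorem [12], essentially in the gap-free form of Drineas and Ipsen [4]. Quadratic, gap-dependent bounds for singular values of two-sided compressions appear in [5]. Proposition 2 is a version of Rudelson's covariance inequality [10], and its proof specializes the exchangeable-pair argument of Mackey et al. [6]. Our contribution is the short route through Proposition 3.

**Structure of the paper.** Section 2 fixes the setting, and Section 3 records two facts about 2SLS with arbitrary features. Section 4 states the stability estimate and the main theorem. Appendix A contains all proofs.

## 2 Preliminaries

### 2.1 Background

**Norms.** We write $\|\cdot\|$ for the norms of $L_2(X)$, $L_2(Z)$ and Euclidean space, and $\|\cdot\|_{\rm op}$ for the operator norm. We set $(g\otimes f)h=\langle f,h\rangle g$.

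**Data and features.** The feature maps $\varphi:\mathcal X\to\mathbb R^d$ and $\psi:\mathcal Z\to\mathbb R^d$ have square-integrable components. As in [7], they are learned on a separate, independent sample. We condition on that sample and treat them as fixed. The symbol $\hat{\mathbb E}_n$ denotes the average over $n$ i.i.d. observations $(x_i,z_i,y_i)$ from (1).

**Projections.** Let $\mathcal H_\varphi\subset L_2(X)$ and $\mathcal H_\psi\subset L_2(Z)$ be the spans of the components of $\varphi$ and $\psi$. Their orthogonal projections are $P$ and $Q$, respectively.

**Assumption 1.** Model (1) holds with $h_0\in L_2(X)$, and $\mathbb E[U^2\mid Z]\le\bar\sigma^2<\infty$ almost surely.

### 2.2 On the Spectrum of the Conditional Expectation Operator

**Assumption 2.** The operator $\mathcal T:L_2(X)\to L_2(Z)$ is compact.

This holds in [7], where $\mathcal T$ is an integral operator with a square-integrable kernel. Fix an SVD $\mathcal T=\sum_i\sigma_i\,u_i\otimes v_i$. Conditional expectation is a contraction, so $1\ge\sigma_1\ge\sigma_2\ge\cdots$. For $d$ with $\sigma_d>0$, put
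$$
\mathcal T_d=\sum_{i\le d}\sigma_i\,u_i\otimes v_i,\qquad
\mathcal V_d=\operatorname{span}\{v_1,\dots,v_d\},\qquad
\mathcal U_d=\operatorname{span}\{u_1,\dots,u_d\}.
$$
Let $\Pi_X$ and $\Pi_Z$ be the orthogonal projections onto $\mathcal V_d$ and $\mathcal U_d$. The SVD gives, for every $f\in L_2(X)$,
$$
\|\mathcal T_df\|\ge\sigma_d\|\Pi_Xf\|,\qquad
\|(\mathcal T-\mathcal T_d)f\|\le\sigma_d\|(I-\Pi_X)f\|. \tag{2}
$$
Moreover, $\mathcal T_df\in\mathcal U_d$ and $(\mathcal T-\mathcal T_d)f\perp\mathcal U_d$.

## 3 Solving 2SLS as a square system

In this section, the components of each feature map are linearly independent in $L_2$. This will be automatic in Section 4. The components of the whitened maps
$$
\bar\varphi=\mathbb E[\varphi(X)\varphi(X)^\top]^{-1/2}\varphi,\qquad
\bar\psi=\mathbb E[\psi(Z)\psi(Z)^\top]^{-1/2}\psi
$$
form orthonormal bases of $\mathcal H_\varphi$ and $\mathcal H_\psi$. Define
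$$
\zeta=\max\Big\{\sup_x\|\bar\varphi(x)\|,\ \sup_z\|\bar\psi(z)\|\Big\},\quad
S=\mathbb E[\bar\psi(Z)\bar\varphi(X)^\top],\quad
\hat S=\hat{\mathbb E}_n[\bar\psi(Z)\bar\varphi(X)^\top].
$$
Since $S_{jk}=\langle\bar\psi_j,\mathcal T\bar\varphi_k\rangle$, the matrix $S$ represents $Q\mathcal T:\mathcal H_\varphi\to\mathcal H_\psi$ in these bases.

### 3.1 Sieve 2SLS estimator

The estimator studied in [7] is $\hat h=\hat\theta^\top\varphi$, where
$$
\hat A=\hat{\mathbb E}_n[\varphi(X)\psi(Z)^\top]\,\hat{\mathbb E}_n[\psi(Z)\psi(Z)^\top]^\dagger,\qquad \hat F=\hat A\psi,
$$
$$
\hat\theta=\hat{\mathbb E}_n[\hat F(Z)\hat F(Z)^\top]^\dagger\,\hat{\mathbb E}_n[\hat F(Z)Y],
$$
and $\dagger$ is the Moore–Penrose inverse. With as many instruments as regressors, the two stages reduce to the classical moment equation.

**Proposition 1.** *If $\hat S$ is invertible, then $\hat{\mathbb E}_n[\bar\psi(Z)(Y-\hat h(X))]=0$.*

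### 3.2 Concentration of the empirical matrix

By Proposition 1, $\hat S$ is the only empirical matrix whose inverse we need to bound.

**Proposition 2.** *Let $\eta\in(0,1)$ and $\ell=\log(4d/\eta)$. If $n\ge2\zeta^2\ell$, then with probability at least $1-\eta/2$,*
$$
\|\hat S-S\|_{\rm op}\le16\,\zeta\sqrt{\ell/n}.
$$

## 4 Error bounds with learned spectral features

Following [7], we measure the quality of the features through the operator $\hat{\mathcal T}_d=\sum_{i\le d}\psi_i\otimes\varphi_i$. Set
$$
\varepsilon=\|\hat{\mathcal T}_d-\mathcal T_d\|_{\rm op},\qquad
\delta=\varepsilon/\sigma_d,\qquad
s=(1-2\delta^2)\sigma_d .
$$
The number $\delta$ plays the role of $\sin\alpha$ in the introduction.

**Proposition 3 (Stability).** *Suppose Assumption 2 holds and $\delta<1/\sqrt2$. Then $\mathcal H_\varphi$ and $\mathcal H_\psi$ have dimension $d$, and*
$$
\|Q\mathcal Th\|\ge s\|h\|\quad\text{for }h\in\mathcal H_\varphi,
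\qquad\quad
\|Q\mathcal Tr\|\le2\varepsilon\|r\|\quad\text{for }r\perp\mathcal H_\varphi .
$$

The first inequality makes the moment equation stable. The second limits the bias caused by the part of $h_0$ that the features miss. To state the main result, let
$$
\tau=\sup_{0\ne h\in\mathcal H_\varphi}\frac{\|h\|}{\|\mathcal Th\|}
$$
be the sieve measure of ill-posedness.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\delta<1/\sqrt2$. Put $b=\|(I-\Pi_X)h_0\|+\delta\|h_0\|$.*

*i) We have $\sigma_d^{-1}\le\tau\le s^{-1}$.*

*ii) Let $\eta\in(0,1)$ and suppose $32\,\zeta\sqrt{\log(4d/\eta)/n}\le s$. With probability at least $1-\eta$,*
$$
\|\hat h-h_0\|\le\Big(1+\frac{4\varepsilon}{s}+\frac1{\sqrt\eta}\Big)\,b+\frac{3\bar\sigma}{s}\sqrt{\frac d{\eta n}} .
$$

The theorem of [7] follows by letting $d$ and the features depend on $n$.

**Corollary 1 (Theorem 3 of [7], with fewer hypotheses).** *Suppose Assumptions 1 and 2 hold and $\varepsilon<(1-1/\sqrt2)\sigma_d$.*

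*i) We have $\sigma_d^{-1}\le\tau\le(\sigma_d-2\varepsilon)^{-1}$.*

*ii) If $d\ge2$ and $(\sigma_d-2\varepsilon)^{-1}\zeta\sqrt{(\log d)/n}=o(1)$, then*
$$
\|\hat h-h_0\|=O_p\left(\|(I-\Pi_X)h_0\|+\frac{\sqrt2\,\varepsilon\|h_0\|}{\sigma_d}+\frac1{\sigma_d-2\varepsilon}\sqrt{\frac dn}\right).
$$

The asymptotics in [7] have $d\to\infty$, so $d\ge2$ is no restriction. That paper also assumes that $\mathcal T$ is injective, that $\sigma_d>\sigma_{d+1}$, that the features are linearly independent and, for part ii), that $\varepsilon=o(\sigma_d^2)$. None of these needs to be assumed here.

**Comparison to [7].** The original proof identifies the singular spaces of $\hat{\mathcal T}_d$ and applies the theorems of Weyl and Wedin. It then invokes [3, Theorem B.1] for all of the probability. One hypothesis of that theorem is verified, and another is bypassed by examining how it is used inside the proof in [3].

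In that last step, [7] replaces each learned projection by the exact one, at an additive cost of order $\|\mathcal T\|_{\rm op}\,\varepsilon/\sigma_d$. This cost must be small relative to $\sigma_d$, which is the origin of the condition $\varepsilon=o(\sigma_d^2)$. In Proposition 3 the projections cost multiplicative factors, so the large singular values never enter. The same inequality then gives both the upper bound in part i) and the stability needed for part ii).

**Sharpness of the stability estimate.** Suppose $\sigma_{d+1}>0$, choose $\delta\in(0,1)$, and let $c=\sqrt{1-\delta^2}$. Take $\varphi_i=v_i$ and $\psi_i=\sigma_iu_i$ for $i<d$, and
$$
\varphi_d=cv_d+\delta v_{d+1},\qquad \psi_d=\sigma_d(cu_d-\delta u_{d+1}).
$$
The only nonzero block of $\hat{\mathcal T}_d-\mathcal T_d$ is $\delta\sigma_d$ times the orthogonal matrix $\left(\begin{smallmatrix}-\delta&c\\-c&-\delta\end{smallmatrix}\right)$, so $\varepsilon=\delta\sigma_d$. Also $\|Q\mathcal T\varphi_d\|=|c^2\sigma_d-\delta^2\sigma_{d+1}|$. As $\sigma_{d+1}/\sigma_d$ may be arbitrarily close to $1$, the factor $1-2\delta^2$ in Proposition 3 cannot be improved in general.

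## Appendix A: Proofs

Section A.1 proves the two standard facts, so that nothing is taken on trust. A reader who knows them can go directly to Section A.2.

### A.1 Proofs of Section 3

**Proof of Proposition 1.** If $\hat S$ is invertible, so is $M=\hat{\mathbb E}_n[\psi(Z)\varphi(X)^\top]$. The vectors $\psi(z_i)$ then span $\mathbb R^d$, so $G=\hat{\mathbb E}_n[\psi(Z)\psi(Z)^\top]$ and $\hat A=M^\top G^{-1}$ are invertible. Since $G\hat A^\top=M$,
$$
\hat\theta=(\hat AM)^{-1}\hat A\,\hat{\mathbb E}_n[\psi(Z)Y]=M^{-1}\hat{\mathbb E}_n[\psi(Z)Y].
$$
Hence $\hat{\mathbb E}_n[\psi(Z)(Y-\hat h(X))]=0$. Multiply by the whitening matrix of $\psi$. ∎

**Proof of Proposition 2.** Stack $\bar\varphi(x_i)$ and $\bar\psi(z_i)$ into $w_i\in\mathbb R^{2d}$, and set
$$
W_i=w_iw_i^\top,\qquad\Sigma=\mathbb EW_1,\qquad D=\frac1n\sum_{i=1}^n(W_i-\Sigma).
$$
Then $W_i^2\preceq2\zeta^2W_i$. Also $\Sigma\preceq2I$, because $\Sigma$ is positive semidefinite and its two diagonal blocks are identities. Since $\hat S-S$ is a block of $D$, it suffices to bound $\|D\|_{\rm op}$. As $\ell>1$, we can choose an even integer $q\in[\ell,2\ell]$. Put $a=\zeta\sqrt{q/n}\le1$.

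We use the following case of [6, Lemma 3.4]: for symmetric matrices $B$ and $C$,
$$
\operatorname{tr}[(B-C)(B^{q-1}-C^{q-1})]\le\tfrac{q-1}2\operatorname{tr}[(B-C)^2(B^{q-2}+C^{q-2})]. \tag{3}
$$
For scalars, this is the trapezoid bound for the integral of the convex function $t^{q-2}$. For matrices, take orthonormal eigenbases $(e_j)$ of $B$ and $(f_k)$ of $C$. Apply the scalar case to each pair of eigenvalues, multiply by $\langle e_j,f_k\rangle^2$, and sum. By cyclicity of the trace, the result is (3).

Let $W_1'$ be a copy of $W_1$ independent of the sample. Let $D'$ be $D$ with $W_1$ replaced by $W_1'$, and put $\Delta=W_1-W_1'=n(D-D')$. Then
$$
\begin{aligned}
\mathbb E\operatorname{tr}D^q
&=\mathbb E\operatorname{tr}[\Delta D^{q-1}]
&&\text{(symmetry in $i$, independence of $W_1'$)}\\
&=\tfrac12\,\mathbb E\operatorname{tr}[\Delta(D^{q-1}-(D')^{q-1})]
&&\text{(swap $W_1$ and $W_1'$)}\\
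&\le\tfrac q{2n}\,\mathbb E\operatorname{tr}[\Delta^2D^{q-2}]
&&\text{(by (3) and the same swap)}\\
&\le2a^2\,\mathbb E\operatorname{tr}[(W_1+W_1')D^{q-2}]
&&\text{($\Delta^2\preceq2W_1^2+2(W_1')^2$ and $D^{q-2}\succeq0$)}\\
&=2a^2\,\mathbb E\operatorname{tr}[(D+2\Sigma)D^{q-2}]
&&\text{(as in the first line).}
\end{aligned}
$$
Let $\mu=(\mathbb E\operatorname{tr}D^q/(2d))^{1/q}$, the $L_q$ norm of a uniformly chosen eigenvalue of $D$. Hölder's inequality and $\Sigma\preceq2I$ give
$$
\mu^q\le2a^2(\mu^{q-1}+4\mu^{q-2}).
$$
Since $a\le1$, this implies $\mu^2\le2a\mu+8a^2$, that is, $\mu\le4a$. By Markov's inequality,
$$
\mathbb P(\|D\|_{\rm op}>4ea)\le\frac{2d\,\mu^q}{(4ea)^q}\le2d\,e^{-q}\le\frac\eta2 .
$$
Finally, $4ea\le4e\sqrt2\,\zeta\sqrt{\ell/n}\le16\,\zeta\sqrt{\ell/n}$. ∎

### A.2 Proofs of Section 4

We first bound the angles between the learned and the spectral spaces.

**Lemma 1.** *Let $\delta<1$ and $c=\sqrt{1-\delta^2}$. Then $\dim\mathcal H_\varphi=d$, and*
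$$
\|(I-P)\Pi_X\|_{\rm op}\le\delta,\qquad\|(I-\Pi_X)P\|_{\rm op}\le\delta .
$$
*Equivalently, by Pythagoras, $\|Pv\|\ge c\|v\|$ on $\mathcal V_d$ and $\|\Pi_Xh\|\ge c\|h\|$ on $\mathcal H_\varphi$. The same statements hold for $\mathcal H_\psi$, $\mathcal U_d$, $Q$ and $\Pi_Z$.*

**Proof.** The operator $\hat{\mathcal T}_d$ vanishes on $\mathcal H_\varphi^\perp$. By (2),
$$
\sigma_d\|\Pi_Xr\|\le\|\mathcal T_dr\|=\|(\mathcal T_d-\hat{\mathcal T}_d)r\|\le\varepsilon\|r\|\qquad\text{for }r\perp\mathcal H_\varphi. \tag{4}
$$
Thus $\|\Pi_X(I-P)\|_{\rm op}\le\delta$, and taking adjoints gives the first bound. So $P:\mathcal V_d\to\mathcal H_\varphi$ is bounded below by $c>0$, which forces $\dim\mathcal H_\varphi=d$.

The adjoint of this map is $\Pi_X:\mathcal H_\varphi\to\mathcal V_d$. A square matrix and its transpose have the same singular values, so the adjoint is also bounded below by $c$. This is the second bound. For the instrument spaces, apply the same argument to $\mathcal T_d^*$ and $\hat{\mathcal T}_d^*$. ∎

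**Proof of Proposition 3.** Lemma 1 gives the dimensions and, on taking adjoints, $\|Q(I-\Pi_Z)\|_{\rm op}\le\delta$. The range of $\mathcal T-\mathcal T_d$ is orthogonal to $\mathcal U_d$, so (2) yields
$$
\|Q(\mathcal T-\mathcal T_d)f\|\le\delta\sigma_d\|(I-\Pi_X)f\|\qquad\text{for all }f\in L_2(X). \tag{5}
$$
Let $h\in\mathcal H_\varphi$. Since $\mathcal T_dh\in\mathcal U_d$, we have $\|Q\mathcal T_dh\|\ge c\|\mathcal T_dh\|\ge c\sigma_d\|\Pi_Xh\|$. The triangle inequality, (5) and Lemma 1 now give
$$
\|Q\mathcal Th\|\ge c\sigma_d\|\Pi_Xh\|-\delta\sigma_d\|(I-\Pi_X)h\|\ge(c^2-\delta^2)\sigma_d\|h\|=s\|h\|.
$$
For $r\perp\mathcal H_\varphi$, (4) and (5) give $\|Q\mathcal Tr\|\le\varepsilon\|r\|+\delta\sigma_d\|r\|=2\varepsilon\|r\|$. ∎

**Proof of Theorem 1.** *Part i).* On $\mathcal H_\varphi$ we have $\|\mathcal Th\|\ge\|Q\mathcal Th\|\ge s\|h\|$, so $\tau\le s^{-1}$. The lower bound is the dimension count of [2, Lemma 1]. The $d$-dimensional space $\mathcal H_\varphi$ contains a unit vector $h$ orthogonal to $v_1,\dots,v_{d-1}$, and this vector satisfies $\|\mathcal Th\|\le\sigma_d$.

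*Part ii).* Let $r=(I-P)h_0$. By Lemma 1,
$$
\|r\|\le\|(I-\Pi_X)h_0\|+\|(I-P)\Pi_Xh_0\|\le b.
$$
Consider the vector
$$
\xi=\hat{\mathbb E}_n\big[\bar\psi(Z)\,(U+r(X))\big].
$$
Since $\mathbb E[U\mid Z]=0$, its mean is the coordinate vector of $Q\mathcal Tr$. Hence $\|\mathbb E\xi\|\le2\varepsilon b$ by Proposition 3. Furthermore,
$$
\mathbb E\|\bar\psi(Z)U\|^2\le\bar\sigma^2d,\qquad\mathbb E\|\bar\psi(Z)r(X)\|^2\le\zeta^2b^2 .
$$
The observations are independent, so $\mathbb E\|\xi-\mathbb E\xi\|^2\le(\bar\sigma\sqrt d+\zeta b)^2/n$. By Chebyshev's inequality, with probability at least $1-\eta/2$,
$$
\|\xi\|\le2\varepsilon b+\sqrt{\frac2{\eta n}}\,\big(\bar\sigma\sqrt d+\zeta b\big). \tag{6}
$$

Since $s\le1$, the sample size condition implies the hypothesis of Proposition 2. Thus $\|\hat S-S\|_{\rm op}\le s/2$ with probability at least $1-\eta/2$. Work on the intersection of these two events. By Proposition 3, the least singular value of $S$ is at least $s$. Hence $\hat S$ is invertible and $\|\hat S^{-1}\|_{\rm op}\le2/s$.

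Write $\hat h-Ph_0=\beta^\top\bar\varphi$, so that $Y-\hat h(X)=U+r(X)-\bar\varphi(X)^\top\beta$. Proposition 1 says that $\hat S\beta=\xi$. Therefore, by (6),
$$
\|\hat h-h_0\|\le\|r\|+\|\beta\|\le b+\frac2s\|\xi\|
\le\Big(1+\frac{4\varepsilon}s\Big)b+\frac{3(\bar\sigma\sqrt d+\zeta b)}{s\sqrt{\eta n}} .
$$
The sample size condition gives $3\zeta\le s\sqrt n$, and the stated bound follows. ∎

**Proof of Corollary 1.** Here $\delta<1/3$, so $s\ge\sigma_d-2\varepsilon>\varepsilon$. Part i) follows from Theorem 1.

For part ii), fix $\eta\in(0,1)$. For $d\ge2$ we have $\log(4d/\eta)\le C_\eta\log d$, where $C_\eta$ depends only on $\eta$. The sample size condition of Theorem 1 therefore holds for all large $n$. For such $n$, with probability at least $1-\eta$,
$$
\|\hat h-h_0\|\le\frac1{\sqrt\eta}\left(6\|(I-\Pi_X)h_0\|+\frac{6\varepsilon\|h_0\|}{\sigma_d}+\frac{3\bar\sigma}{\sigma_d-2\varepsilon}\sqrt{\frac dn}\right).
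$$
This is the claimed $O_p$ bound. Its constants do not depend on the features, so it also holds after averaging over the feature-learning sample. If the hypotheses on the features hold only in probability, the failure probability increases by $o(1)$ and the conclusion is unchanged. ∎
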